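# Universal Coresets for Hard and Soft Bregman Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

A coreset lets one discard a large data set and cluster a small weighted summary instead. Lucic, Bachem and Krause showed that one sampling algorithm produces coresets for every $\mu$-similar Bregman divergence. Their algorithm never evaluates the divergence, yet their guarantee requires it to be fixed before the sample is drawn. We ask whether one coreset can serve all of these divergences at once.

The answer depends on what must be preserved. Up to an additive offset, their sample already preserves all hard and soft costs for all divergences, at a size independent of the number of points $n$ and of the dimension $d$. Without the offset, we prove that any such coreset must be a fine quantizer of the data, and we give a nearly matching construction for every data set. For fixed $d$ and $\mu$, the optimal worst-case size is $\Theta(k\varepsilon^{-d/2}\log n)$. For separable divergences it falls to $\Theta(dk\varepsilon^{-1/2}\log n)$, up to an additive term independent of $n$ and $d$.

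## 1 INTRODUCTION

Clustering starts with the choice of a dissimilarity measure. Bregman divergences offer a large supply of them, and each comes with a hard and a soft clustering problem (Banerjee et al., 2005). The right divergence is often unknown, and several methods learn it from the data (Basbug and Engelhardt, 2015; Siahkamari et al., 2020). If the data have already been replaced by a coreset, the divergence is chosen *after* the summary has been seen.

The construction of Lucic et al. (2016) looks well suited to this situation. It handles every divergence that is $\mu$-similar to a given Mahalanobis distance, and it uses only that distance. Their theorems say that for each divergence, most samples are coresets. We exchange the quantifiers and ask for a *universal* coreset, one that is valid for all these divergences simultaneously. The family is infinite-dimensional, so a union bound does not apply.

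**Our contributions.** Table 1 lists the bounds. In particular, we:

- show that the unchanged sample of Lucic et al. ranks clusterings almost correctly under every $\mu$-similar divergence, even one chosen adversarially afterwards,
- characterize the size of universal strong coresets for each data set through the decay of its $k$-means cost, with a polynomial-time construction,
- determine the worst-case size up to constant factors in every fixed dimension, which shows that a factor $\log n$ is needed even for $k=d=1$,
- prove that separable divergences admit universal coresets of polynomial size.

| PRESERVED | FAMILY | UPPER BOUND | LOWER BOUND |
|---|---|---|---|
| costs up to an offset | all | $k^5\varepsilon^{-2}$ | |
| costs, given data set | all | $\min\{d,\varepsilon^{-1}\}N(c\varepsilon)+k^3\varepsilon^{-2}$ | $N(c'\varepsilon)-k$ |
| costs, fixed $d$ | all | $k\varepsilon^{-d/2}\log n$ | $k\varepsilon^{-d/2}\log n$ |
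| costs | separable | $dk\varepsilon^{-1/2}\log n+k^3\varepsilon^{-2}$ | $dk\varepsilon^{-1/2}\log n$ |

Table 1: Sizes of weighted subsets for fixed $\mu\in(0,1)$, up to constant factors. $N(t)$ is the number of centers needed to reach $t$ times the optimal $k$-means cost.

## 2 BACKGROUND

**Divergences.** Write $d_\phi(p,q)=\phi(p)-\phi(q)-\langle\nabla\phi(q),p-q\rangle$. After a linear change of variables, the reference Mahalanobis distance is Euclidean. For $\mu\in(0,1)$, let $\Phi_\mu$ be the set of differentiable $\phi:\mathbb R^d\to\mathbb R$ with

$$\mu\|p-q\|^2\le d_\phi(p,q)\le\|p-q\|^2\qquad\text{for all }p,q.\tag{1}$$

Let $\Phi_\mu^{\rm sep}$ consist of its members of the form $\sum_j\phi_j(x_j)$. The generators of relative entropy, the Itakura-Saito distance and the other coordinatewise examples of Lucic et al. are defined on boxes. Continuing them quadratically gives members of $\Phi^{\rm sep}_\mu$.

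**Costs.** The data set $\mathcal X$ has $n$ points, possibly with repetitions, and $P$ is its uniform distribution. A weighted set $\mathcal C$ is a finitely supported measure, and $|\mathcal C|$ is the size of its support. We write $Pf$ and $\mathcal Cf$ for integrals. The *hard* and *soft $\phi$-costs* are the functions

$$f(x)=\min_{j\le k}d_\phi(x,\theta_j)\qquad\text{and}\qquad f(x)=-\ln\sum_{j\le k}w_je^{-d_\phi(x,\theta_j)},$$

where $\theta_j\in\mathbb R^d$ and $w$ is a positive probability vector.

**Definition 1 (Universal coreset)** *A weighted set $\mathcal C$ is an $(\varepsilon,k)$-coreset for a family $\Phi$ if $|\mathcal Cf-Pf|\le\varepsilon Pf$ for every $\phi\in\Phi$ and every hard or soft $\phi$-cost $f$. It is universal if $\Phi=\Phi_\mu$.*

**Quantization.** Let $\operatorname{err}(Z)=P\operatorname{dist}^2(\cdot,Z)$ and $\mathrm{OPT}_m=\min_{|Z|\le m}\operatorname{err}(Z)$. We assume $\varepsilon\in(0,1)$ and $\mathrm{OPT}_k>0$, since otherwise $\mathcal X$ has at most $k$ distinct points. Following Bhattacharya et al. (2022), we consider

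$$N(t)=\min\{m:\mathrm{OPT}_m\le t\,\mathrm{OPT}_k\}.$$

**Shifted costs.** We treat hard and soft clustering together through the *shifted $\phi$-costs* $f(x)=\min_{j\le k}(a_j+d_\phi(x,\theta_j))$, where $a_j\ge0$.

**Lemma 1** *Every soft $\phi$-cost is the expectation of a random shifted $\phi$-cost.*

Our guarantees are preserved under expectations, so we prove them only for shifted costs. Let $\mathcal G$ be the class of functions $G(y)=\min_{j\le k}(c_j+\langle v_j,y\rangle)$ with $\|v_j\|^2\le4c_j$ for all $j$.

**Lemma 2** *Let $\phi\in\Phi_\mu$, let $f$ be a shifted $\phi$-cost and let $b\in\mathbb R^d$.*

*i) There is $G\in\mathcal G$ with $f(b+y)=d_\phi(b+y,b)+G(y)$ for all $y$.*

*ii) Every $G\in\mathcal G$ satisfies $-\|y\|^2\le G(y)\le2G(0)+\|y\|^2$.*

*iii) The map $\nabla\phi$ is $2$-Lipschitz, $\sqrt f$ is $1$-Lipschitz, $f-\|\cdot\|^2$ is concave, and $Pf\ge\mu\,\mathrm{OPT}_k$.*

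Both lemmas are proved in Section A. Suppose that each point $x$ is assigned to a center $b_x\in\{b_1,\dots,b_k\}$. On the $i$-th cluster, Lemma 2 gives

$$f(x)=R_\phi(x)+G_i(x-b_i),\qquad R_\phi(x):=d_\phi(x,b_x),\quad G_i(0)=f(b_i).\tag{2}$$

The first term does not depend on the query. The second ranges over a class that does not depend on the divergence.

For such an assignment, $\nu_i$ denotes the restriction of $P$ to cluster $i$ and $p_i$ its mass. We set $D_i=\nu_i\|x-b_i\|^2$ and $D=\sum_iD_i$.

## 3 UNIVERSAL CORESETS UP TO AN OFFSET

We recall the construction of Lucic et al. (2016). Repeated $D^2$-sampling finds $k$ centers whose nearest-center assignment satisfies $D\le\alpha_0\mathrm{OPT}_k$, where $\alpha_0=16(\log_2k+2)$. Their Algorithm 3 then draws $m$ independent points with probabilities proportional to

$$s(x)=\frac{\alpha_0\|x-b_i\|^2}{D}+\frac{2\alpha_0D_i}{p_iD}+\frac4{p_i}\qquad(x\text{ in cluster }i).$$

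In our normalization, a sampled point has weight $Ps/(m\,s(x))$.

**Theorem 1** *Let $\delta\in(0,1/2)$ and suppose that $D\le\alpha_0\mathrm{OPT}_k$. Let $\mathcal C$ be the sample above, with a sufficiently large*

$$m=\mathcal O\!\left(\frac{k^2\big(\min\{k^3,\;dk\log2k\}+\log\frac1\delta\big)}{\mu^2\varepsilon^2}\right).$$

*With probability at least $1-\delta$, the following holds for all $\phi\in\Phi_\mu$ at once. There is a number $\Delta_\phi$ such that every hard or soft $\phi$-cost $f$ satisfies*

$$|\mathcal Cf+\Delta_\phi-Pf|\le\varepsilon Pf.$$

The proof is in Section B. The size is at most a factor $\log 2k$ above the original bound for hard clustering with one divergence, and it is also bounded independently of $d$.

The offset cancels when two $\phi$-costs are compared: $\mathcal Cf\le\mathcal Cf'$ implies $Pf\le\frac{1+\varepsilon}{1-\varepsilon}Pf'$. One may therefore inspect the sample, choose any divergence, and obtain a near-optimal clustering of $\mathcal X$ by optimizing on the sample. Reporting the cost, or comparing costs across divergences, requires $\Delta_\phi$ to be small.

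## 4 UNIVERSAL STRONG CORESETS

An ordinary coreset may lie far from most of the data. A universal one cannot.

**Theorem 2** *Let $\tau=2\varepsilon\frac{1+\mu}{1-\mu}$ and let $\mathcal C$ be a universal $(\varepsilon,k)$-coreset, not necessarily a subset of $\mathcal X$. Every set $Q$ of $k$ points satisfies*

$$\operatorname{err}(\mathcal C\cup Q)\le\tau\operatorname{err}(Q).$$

*In particular, $|\mathcal C|\ge N(\tau)-k$.*

The proof, in Section D, smooths the squared distance to $\mathcal C\cup Q$. Adding this function to a quadratic generator, or subtracting it, gives two divergences on which the coreset reports the same cost. The constant is independent of the dimension.

### 4.1 Coreset construction algorithm

Conversely, a fine quantizer can be turned into a universal coreset in two steps.

**Step 1.** We compute a quantizer $Z$ with error $\mathcal O(\mu\varepsilon)\mathrm{OPT}_k$. On each of its cells, every $R_\phi$ is nearly affine.

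**Step 2.** We repeatedly delete a constant fraction of the points by a random reweighting that keeps prescribed integrals fixed. The fixed integrals control $R_\phi$, and the randomness controls the functions $G_i$ in (2). The reweighting is the Gaussian projection of Rothvoss (2017).

---

**Algorithm 1** Thin

**Require:** weighted set $\nu$, function $s>0$, linear space $V$ of functions, $M\ge8(\dim V+1)$

1. **while** $|\nu|>M$, repeat lines 2 to 6.
2. Take the $m=\lfloor|\nu|/2\rfloor$ points $x_l$, with weights $w_l$, for which $w_ls(x_l)$ is smallest.
3. $H\leftarrow\{\sigma\in\mathbb R^m:\sum_l\sigma_lw_lu(x_l)=0\text{ for all }u\in V\cup\{s\}\}$.
4. Draw $g\sim\mathcal N(0,I_m)$ and let $\sigma$ be the Euclidean projection of $10^4g$ onto $H\cap[-1,1]^m$. Redraw until at least $m/2$ entries are $\pm1$.
5. If fewer than $m/4$ entries are $-1$, negate $\sigma$.
6. Multiply each $w_l$ by $1+\sigma_l$ and delete points of weight zero.
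7. **return** $\nu$.

---

The full construction calls a polynomial-time $\alpha$-approximation for $k$-means with constant $\alpha$, such as local search (Kanungo et al., 2004).

---

**Algorithm 2** Universal coreset construction

**Require:** $\mathcal X,k,\varepsilon,\mu$

1. $B\leftarrow$ an $\alpha$-approximate solution with $k$ centers.
2. Compute $\alpha$-approximate solutions $Z$ with $1,2,\dots$ centers until $\operatorname{err}(Z)\le\mu\varepsilon\operatorname{err}(B)/(4\alpha)$. Add $B$ to $Z$.
3. Let $z_x$ be the point of $Z$ nearest to $x$, and $b_x$ the point of $B$ nearest to $z_x$. Cluster $i$ is then a union of $N_i$ cells $\{x:z_x=z\}$.
4. $e(x)\leftarrow2\|z_x-b_x\|\,\|x-z_x\|$.
5. **for each** cluster $i$, perform lines 6 to 8.
6. $s(x)\leftarrow1+p_i\|x-b_i\|^2/D_i+p_i\,e(x)/\nu_ie$.
7. $V\leftarrow$ the span of $\|x-z_x\|^2$ and the cell indicators. If $d\le1/(\mu\varepsilon)$, add all functions that are affine on each cell.
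8. $\mathcal C_i\leftarrow\mathrm{Thin}(\nu_i,s,V,M_i)$ with $M_i=\Theta\big(\min\{d,\frac1{\mu\varepsilon}\}N_i+\frac{k^2}{\mu^2\varepsilon^2}\big)$.
9. **return** $\bigcup_i\mathcal C_i$.

---

A cluster with $D_i=0$ has at most one distinct point and is kept as it is. The last term of $s$ is omitted if $\nu_ie=0$.

### 4.2 Analysis

**Theorem 3** *There is an absolute constant $c>0$ such that, for every data set, Algorithm 2 runs in expected polynomial time and returns a weighted subset of size*

$$\mathcal O\!\left(\min\Big\{d,\frac1{\mu\varepsilon}\Big\}\,N(c\mu\varepsilon)+\frac{k^3}{\mu^2\varepsilon^2}\right).$$

*With probability at least $9/10$, this subset is a universal $(\varepsilon,k)$-coreset.*

The proof is in Section C. By Theorems 2 and 3, a data set has a small universal coreset exactly when its quantization error decays quickly, whatever the ambient dimension. Section D.3 shows that for subsets the factor $1/\varepsilon$ in front of $N$ cannot be removed.

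### 4.3 The optimal worst-case size

**Theorem 4** *Every data set has a universal $(\varepsilon,k)$-coreset that is a weighted subset of size $\mathcal O_d\big(k(\mu\varepsilon)^{-d/2}\log n\big)$. Conversely, let $\varepsilon\le(1-\mu)/4096$ and $n\ge k^2\varepsilon^{-d}$. There are $n$ points in $\mathbb R^d$ for which every universal $(\varepsilon,k)$-coreset, subset or not, has size at least*

$$\frac1{16}\Big(\frac{1-\mu}{1024\,\varepsilon}\Big)^{d/2}k\log_2n.$$

The two bounds are proved in Sections C.4 and D.2. The upper bound has no additive term, but its proof is not algorithmic. The lower bound is at least $2^{d-4}k\log_2n$. Thus removing the offset from Theorem 1 costs an exponential in $d$ and a logarithm in $n$.

## 5 SEPARABLE DIVERGENCES

Many divergences used in practice act coordinatewise. For these the exponential disappears, even if every coordinate has its own arbitrary generator.

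**Theorem 5** *The subsets in i) and iii) can be found in expected polynomial time, with success probability at least $9/10$.*

*i) Every data set has a weighted subset of size*

$$\mathcal O\!\left(\frac{dk\log n}{\sqrt{\mu\varepsilon}}+\frac{k^3}{\mu^2\varepsilon^2}\right)$$

*that is an $(\varepsilon,k)$-coreset for $\Phi_\mu^{\rm sep}$.*

*ii) If $\varepsilon\le(1-\mu)/4096$ and $n\ge d^2k^2/\varepsilon$, then for some data set every such subset has size $\Omega\big(dk\sqrt{(1-\mu)/\varepsilon}\,\log n\big)$.*

*iii) Suppose that $\mathcal X$ lies in a box of side $\ell$. For the generators in $\Phi^{\rm sep}_\mu$ whose second derivatives $\phi_j''$ are $L$-Lipschitz on the box, size $\mathcal O\big(dk(1+L\ell/(\mu\varepsilon))+k^3/(\mu\varepsilon)^2\big)$ suffices.*

The proofs are in Sections C.3 and D.2. By part iii), one coreset of size independent of $n$ serves all the coordinatewise examples of Lucic et al. that are $\mu$-similar to the reference distance. Their parameters may vary over a bounded range and may differ between coordinates.

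## 6 OTHER RELATED WORK

Lightweight coresets (Bachem et al., 2018a) and online coresets (Chhaya et al., 2020) extend Bregman coresets to other settings, still for one divergence at a time. Feldman et al. (2013) use additive offsets, and they summarize data by clustering features for a restricted class of $\mu$-similar divergences.

Simultaneous guarantees are known for other families of objectives. One-shot coresets cover a range of powers of a fixed metric (Bachem et al., 2018b). Braverman et al. (2019) cover all ordered weighted objectives, where a factor $\log n$ is also necessary. In both cases the underlying distance is fixed.

For our question, the best earlier bound we know is implicit in Har-Peled and Mazumdar (2004). Their grid coreset moves the points only slightly, so it is universal by Lemma 2 iii). Its size is $\mathcal O(k\varepsilon^{-d}\log n)$ for fixed $d$ and $\mu$. For $k$-means alone, the logarithm was later removed (Har-Peled and Kushal, 2007). Theorem 4 halves the exponent and shows that both the new exponent and the logarithm are necessary for universality. Bhattacharya et al. (2022) bound $N(t)$ in the worst case. Our multiscale instance is of the same kind, and what is new is its link to coresets through Theorem 2.

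For Euclidean $k$-means alone, the optimal size is $k\varepsilon^{-2}\min\{\sqrt k,\varepsilon^{-2}\}$ up to logarithms (Cohen-Addad et al., 2022; Huang et al., 2024; Hu et al., 2026). Sensitivity sampling attains it (Bansal et al., 2024). Some additive term is therefore needed in Theorem 5 i).

Several of our tools are borrowed. Lemma 1 is a normalized form of the Gumbel identity (see Hazan and Jaakkola, 2012), and the smoothing is due to Lasry and Lions (1986). Partial coloring goes back to Beck (1981), and its use for coresets is standard (see Karnin and Liberty, 2019). For Lebesgue measure, the quadrature rate in Lemma 5 appears in Katscher et al. (1996).

## 7 CONCLUSION

A single small sample suffices to optimize under all $\mu$-similar Bregman divergences. Evaluating all of their costs amounts to quantizing the data, while for separable divergences it is enough to quantize each coordinate. We have not determined the best dependence on $\mu$, nor the best powers of $k$ in Theorem 1 and in the additive terms. Our lower bounds use general generators, and we leave open their analogue for generators of regular exponential families.

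# A BACKGROUND

Throughout, $g$ is a standard Gaussian vector. We use the contraction principle, the Sudakov-Fernique inequality and Gaussian concentration in their usual forms. For these and for Facts 1 and 2, see Vershynin (2018, Chapters 5 to 8).

**Definition 2** *A class $\mathcal F$ has width $\Gamma$ with respect to a function $s>0$ if $|F|\le s$ for all $F\in\mathcal F$ and*

$$\mathbb E\sup_{F\in\mathcal F}\Big|\sum_{l\le m}g_la_lF(x_l)\Big|\le\Gamma\sqrt m$$

*for all $m$, all points $x_l$ and all $|a_l|\le1/s(x_l)$.*

This property persists when $s$ is increased.

**Fact 1 (Uniform deviations)** *Let a class have width $\Gamma$ with respect to the constant $1$. With probability at least $1-\delta$, all its empirical means over $m$ independent samples are within $\mathcal O\big((\Gamma+\sqrt{\ln(2/\delta)})/\sqrt m\big)$ of their expectations. A $[-1,1]$-valued class of pseudo-dimension $v\ge1$ has width $\mathcal O(\sqrt v)$.*

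**Fact 2 (Talagrand's comparison inequality)** *Suppose that $\langle\sigma,u\rangle$ is centered and subgaussian with parameter $\mathcal O(\|u\|)$ for every $u\in\mathbb R^m$. For bounded $T\subset\mathbb R^m$ and $t>0$, with probability at least $1-2e^{-t^2}$,*

$$\sup_{u\in T}|\langle\sigma,u\rangle|=\mathcal O\Big(\mathbb E\sup_{u\in T}|\langle g,u\rangle|+t\sup_{u\in T}\|u\|\Big).$$

**Fact 3 (Bronshtein, 1976)** *For $\eta\le1$, the concave $1$-Lipschitz functions from the unit ball of $\mathbb R^d$ to $[-1,1]$ have an $\eta$-net in the supremum norm of size $\exp(\mathcal O_d(\eta^{-d/2}))$.*

**Fact 4 (Artstein et al., 2004)** *There are absolute constants $a,b$ with the following property. If a symmetric convex body $K$ is covered by $J$ Euclidean unit balls, then the unit ball is covered by $J^b$ translates of $aK^\circ$, where $K^\circ$ is the polar body.*

**Proof of Lemma 1** Let $E_j$ be independent standard exponential variables and $\xi_j=\ln(E_j/w_j)$. For real $t_j$, the variable $\min_je^{t_j+\xi_j}$ is exponential with rate $\sum_jw_je^{-t_j}$. Hence

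$$\mathbb E\min_j(t_j+\xi_j)=-\ln\sum_jw_je^{-t_j}+\mathbb E\ln E_1.$$

Subtract the same identity at $t=0$. With $a_j=\xi_j-\min_i\xi_i\ge0$, we get $\mathbb E\min_j(t_j+a_j)=-\ln\sum_jw_je^{-t_j}$. Now put $t_j=d_\phi(x,\theta_j)$. ∎

**Proof of Lemma 2** Expanding the definition gives

$$d_\phi(x,\theta)=d_\phi(x,b)+d_\phi(b,\theta)+\langle\nabla\phi(b)-\nabla\phi(\theta),x-b\rangle.\tag{3}$$

Set $c_j=a_j+d_\phi(b,\theta_j)$ and $v_j=\nabla\phi(b)-\nabla\phi(\theta_j)$. By (1) and (3), $0\le c_j+\langle v_j,y\rangle+\|y\|^2$ for all $y$. Taking $y=-v_j/2$ yields $\|v_j\|^2\le4c_j$, which proves i). For $a_j=0$, it also shows that $\nabla\phi$ is $2$-Lipschitz.

The bound $|\langle v_j,y\rangle|\le2\sqrt{c_j}\|y\|\le c_j+\|y\|^2$ gives ii). It also gives $f(b+y)\le(\sqrt{f(b)}+\|y\|)^2$, so $\sqrt f$ is $1$-Lipschitz. The upper bound in (1) says that $\phi-\|\cdot\|^2$ is concave, so $f-\|\cdot\|^2$ is a minimum of concave functions. The lower bound in (1) gives $Pf\ge\mu\,\mathrm{OPT}_k$. ∎

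Since $\sqrt f$ is $1$-Lipschitz, every measure $\nu$ of mass $p$ and every point $b$ satisfy

$$p\,f(b)\le2\,\nu f+2\,\nu\|x-b\|^2.\tag{4}$$

# B CORESETS UP TO AN OFFSET

## B.1 Width

**Lemma 3** *For $r>0$, the class $\big\{G/(2G(0)+2r^2):G\in\mathcal G\big\}$ has width $\mathcal O(k)$ with respect to $1+\|y\|^2/r^2$.*

**Proof** The pointwise bound follows from Lemma 2 ii). Replacing $G(y)$ by $G(ry)/r^2$, we may take $r=1$. The class $\mathcal G$ is closed under multiplication by numbers in $[0,1]$, so it suffices to treat $\{G\in\mathcal G:G(0)\le1\}$. Fix points $y_l$ and put $s_l=1+\|y_l\|^2$. By contraction we may take $a_l=1/s_l$. The class contains $0$, so dropping the absolute value loses at most a factor $2$.

By Lemma 2 ii), $G(y_l)/s_l\le2$. Therefore

$$\frac{G(y_l)}{s_l}=\min_{j\le k}t_l(c_j,v_j),\qquad t_l(c,v):=\min\Big\{2,\frac{c+\langle v,y_l\rangle}{s_l}\Big\}.$$

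The minimum is $1$-Lipschitz on Euclidean $\mathbb R^k$. By Sudakov-Fernique, the expected supremum is thus at most $k$ times

$$W=\mathbb E\sup_{\|v\|^2\le4c}\ \sum_lg_lt_l(c,v).$$

We show that $W=\mathcal O(\sqrt m)$. For $\lambda\in\{1,2,4,\dots\}$, define

$$I_\lambda=\{l:s_l\ge\lambda\},\qquad\beta_\lambda^2=\sum_{l\in I_\lambda}\frac\lambda{s_l},\qquad Y_\lambda=\sup_{c\le32\lambda,\ \|v\|^2\le4c}\ \sum_{l\in I_\lambda}g_lt_l(c,v)\ge0.$$

Given $(c,v)$, take the least $\lambda$ with $c\le32\lambda$. If $l\notin I_\lambda$, then $\lambda\ge2$ and $c>16\lambda>16s_l$. In that case $c+\langle v,y_l\rangle\ge c-2\sqrt{cs_l}\ge c/2$, so $t_l(c,v)=2$. It follows that

$$W\le2\,\mathbb E\max_\lambda\sum_{l\notin I_\lambda}g_l+\mathbb E\max_\lambda Y_\lambda.$$

The sets $I_\lambda$ are nested, so the first term is $\mathcal O(\sqrt m)$ by Doob's inequality.

In the definition of $Y_\lambda$ we have $\|v\|\le12\sqrt\lambda$. Removing the truncation at $2$ by Sudakov-Fernique gives

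$$\mathbb EY_\lambda\le32\lambda\,\mathbb E\Big|\sum_{I_\lambda}\frac{g_l}{s_l}\Big|+12\sqrt\lambda\,\mathbb E\Big\|\sum_{I_\lambda}\frac{g_ly_l}{s_l}\Big\|\le44\beta_\lambda.$$

Also $|t_l|\le44\sqrt{\lambda/s_l}$ on $I_\lambda$. Hence $Y_\lambda$ is $44\beta_\lambda$-Lipschitz in $g$, and $\mathbb EY_\lambda^2=\mathcal O(\beta_\lambda^2)$. Finally,

$$\sum_\lambda\beta_\lambda^2=\sum_l\sum_{\lambda\le s_l}\frac{\lambda}{s_l}\le2m,$$

so $\mathbb E\max_\lambda Y_\lambda\le(\sum_\lambda\mathbb EY_\lambda^2)^{1/2}=\mathcal O(\sqrt m)$. ∎

## B.2 Proof of Theorem 1

Set $\Delta_\phi=(P-\mathcal C)R_\phi$. For a shifted $\phi$-cost $f$, let $F=f-R_\phi$ and $E=Pf+D/\alpha_0$. Then $E\le2Pf/\mu$, and we must bound $|(\mathcal C-P)F|$.

Put $r_i^2=(2D_i+4D/\alpha_0)/p_i$, so that $s(x)=\frac{\alpha_0}D(r_i^2+\|x-b_i\|^2)$ on cluster $i$. Since $\alpha_0E/D\ge1$, inequality (4) gives

$$f(b_i)+r_i^2\le2r_i^2\,\alpha_0E/D.$$

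Let $\mathcal H$ be the class of all functions $F/(4Es)$, over all $\phi$ and $f$. By (2), on cluster $i$ such a function is a multiple, by a number in $[0,1]$, of

$$\frac{G_i(y)}{(2G_i(0)+2r_i^2)(1+\|y\|^2/r_i^2)},\qquad y=x-b_i.$$

Suppose that $m_i$ of $m$ given points lie in cluster $i$. Then $\sum_i\sqrt{m_i}\le\sqrt{km}$, so Lemma 3 shows that $\mathcal H$ has width $\mathcal O(k^{3/2})$ with respect to $1$.

For the bound involving $d$, note that $\phi(x)$ cancels in $F$. On cluster $i$ we have $F/E=\min_j(u_j+u_i')$ for affine functions $u_1,\dots,u_k,u'_1,\dots,u'_k$. For a given pair $(x,t)$, the condition $F(x)/(4Es(x))>t$ is a conjunction of $k$ linear inequalities in their $p=2k(d+1)$ coefficients. Any $v\ge p$ pairs therefore admit at most $(\mathcal O(vk/p))^p$ patterns. So $\mathcal H$ has pseudo-dimension $\mathcal O(dk\log2k)$.

The quantity $(\mathcal C-P)F$ equals $4E\cdot Ps$ times the deviation of the empirical mean of $F/(4Es)$ under the sampling distribution. Since $Ps=3\alpha_0+4k=\mathcal O(k)$, Fact 1 and Lemma 1 complete the proof. ∎

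# C UPPER BOUNDS

## C.1 Analysis of Algorithm 1

**Lemma 4** *Algorithm 1 runs in expected polynomial time. It returns a weighted subset $\nu'$ of at most $M$ points with $\nu'u=\nu u$ for all $u\in V$. For any fixed class $\mathcal F$ of width $\Gamma$ with respect to $s$, with probability at least $1-\delta$,*

$$\sup_{F\in\mathcal F}|\nu'F-\nu F|=\mathcal O\!\left(\frac{\Gamma+\sqrt{\ln(2/\delta)}}{\sqrt M}\right)\nu s.$$

**Proof** The weights stay nonnegative, and the integrals of $s$ and of the functions in $V$ never change. In each round, $H$ has codimension at most $m/4$.

Suppose that the set $S=\{l:|\sigma_l|=1\}$ has fewer than $m/2$ elements. Then $H_S=\{u\in H:u_S=0\}$ has dimension at least $m/4$. Small moves from $\sigma$ along $H_S$ are feasible, so $10^4g-\sigma$ is orthogonal to $H_S$. The projection $\Pi_S$ onto $H_S$ thus satisfies $10^8\|\Pi_Sg\|^2\le\|\sigma\|^2\le m$. For fixed $S$, this event has probability at most

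$$e^m\,\mathbb E\,e^{-10^8\|\Pi_Sg\|^2}\le e^m(2\cdot10^8)^{-m/8}\le4^{-m}.$$

A union bound over $S$ shows that a draw is accepted with probability at least $1/2$. Each round deletes at least $m/4\ge|\nu|/9$ points, and each projection is a convex quadratic program. This gives the running time.

Before the acceptance test, $\sigma$ is an odd, $10^4$-Lipschitz function of $g$. By Gaussian concentration it satisfies the hypothesis of Fact 2. The selected points have $w_ls(x_l)\le\nu s/m$. Apply Fact 2 to the vectors $(w_lF(x_l))_l$. The error of the round is

$$\mathcal O\big((\Gamma+t)\,\nu s/\sqrt m\big),$$

except with probability $4e^{-t^2}$. Here we doubled the probability to account for conditioning on acceptance.

In a round that starts with $M'$ points, take $t^2=\ln(36M'/(\delta M))$. The values of $M'$ exceed $M$, and each is at most $8/9$ of the previous one. So the conditional failure probabilities sum to at most $\delta$, and the errors sum to the stated bound. ∎

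## C.2 Proof of Theorem 3

**Size.** We have $\mathrm{OPT}_k\le\operatorname{err}(B)\le\alpha\,\mathrm{OPT}_k$. Hence line 2 stops with at most $N(\mu\varepsilon/(4\alpha^2))$ centers before $B$ is added, and $\operatorname{err}(Z)\le\mu\varepsilon\,\mathrm{OPT}_k/4$. The size bound follows from $\sum_iN_i\le|Z|$.

Since $B\subseteq Z$, the triangle inequality gives $\|z_x-b_x\|\le2\operatorname{dist}(x,B)$ and $\|x-b_x\|\le3\operatorname{dist}(x,B)$. In particular, $D=\mathcal O(\mathrm{OPT}_k)$.

**The query term.** On cluster $i$ we have $\nu_is\le3p_i$. Apply Lemmas 3 and 4 with $r^2=D_i/p_i$ and $\delta=1/(20k)$. They give

$$|(\mathcal C_i-\nu_i)G(\cdot-b_i)|\le\eta\,(p_iG(0)+D_i)\qquad\text{for all }G\in\mathcal G.$$

Here $\eta$ is any desired small constant multiple of $\mu\varepsilon$, provided the constant in $M_i$ is large enough. Summing over the clusters and using (2) and (4),

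$$|(\mathcal C-P)(f-R_\phi)|\le\eta(2Pf+3D)\le\tfrac\varepsilon2Pf.\tag{5}$$

It remains to prove that

$$|(\mathcal C-P)R_\phi|\le\tfrac12\mu\varepsilon\,\mathrm{OPT}_k.\tag{6}$$

**The divergence term.** By (3),

$$R_\phi(x)=d_\phi(z_x,b_x)+\langle\nabla\phi(z_x)-\nabla\phi(b_x),x-z_x\rangle+d_\phi(x,z_x).$$

The first summand is constant on cells and is integrated exactly. The third lies between $0$ and $\|x-z_x\|^2$, which is also integrated exactly. It therefore contributes at most $\operatorname{err}(Z)\le\mu\varepsilon\,\mathrm{OPT}_k/4$. If $d\le1/(\mu\varepsilon)$, the second summand is integrated exactly and (6) follows.

Otherwise, on cluster $i$ the second summand belongs to the class $\mathcal A_i$ of functions $\langle v_{z_x},x-z_x\rangle$ with $\|v_z\|\le2\|z-b_i\|$. These functions are bounded by $e$. Take $m$ points, of which $m_z$ lie in cell $z$, and coefficients with $|a_l|e(x_l)\le1$. The Gaussian average of $\mathcal A_i$ is

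$$\sum_z2\|z-b_i\|\;\mathbb E\Big\|\sum_{l:\,z_{x_l}=z}g_la_l(x_l-z)\Big\|\le\sum_z\sqrt{m_z}\le\sqrt{N_im}.$$

If $\nu_ie=0$, there is no error. If not, $(p_i/\nu_ie)\mathcal A_i$ has width $\sqrt{N_i}$ with respect to $s$. By Lemma 4 with $\delta=1/(20k)$, the error on $\mathcal A_i$ is at most $c_1\sqrt{\mu\varepsilon}\,\nu_ie$, where the constant $c_1$ is as small as we wish. By Cauchy-Schwarz,

$$\sum_i\nu_ie\le4\sqrt{\operatorname{err}(B)\operatorname{err}(Z)}=\mathcal O(\sqrt{\mu\varepsilon}\,\mathrm{OPT}_k).$$

This proves (6). There are at most $2k$ failure events, with total probability at most $1/10$. ∎

## C.3 Proof of Theorem 5 i) and iii)

Assign each point to its nearest center in an $\alpha$-approximate solution, and write $y=x-b_x$. Thin cluster $i$ with $s=1+p_i\|y\|^2/D_i$ and $M_i=\Theta(\dim V_i+k^2/(\mu\varepsilon)^2)$, for a space $V_i$ containing $1$ and $\|y\|^2$. Then (5) holds as before. We choose $V_i$ to ensure (6). Put $t=\mu\varepsilon/(4\alpha)$.

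i) Let $D^{(j)}=Py_j^2$, so that $\sum_jD^{(j)}=D$ and $y_j^2\le nD^{(j)}$. Cut the range $|y_j|\le\sqrt{D^{(j)}}$ into $\mathcal O(t^{-1/2})$ equal intervals. Do the same with each of the $\mathcal O(\log n)$ dyadic ranges outside it. We can arrange that the interval containing $y_j$ has squared length at most $t(y_j^2+D^{(j)})$.

For each $j$, add to $V_i$ the functions of $y_j$ that are affine on every interval. Then $\dim V_i=\mathcal O(dt^{-1/2}\log n)$. Apply (3) in each coordinate at an endpoint of the interval. It shows that $R_\phi$ exceeds a member of $V_i$ by an amount in $[0,t(\|y\|^2+D)]$. Both integrals of this remainder lie in $[0,2tD]$, which gives (6).

iii) Projecting the centers onto the box does not increase their cost, so we may assume that they lie in it. We have

$$R_\phi(x)=\sum_j\int_{(b_x)_j}^{x_j}(x_j-u)\,\phi_j''(u)\,du.$$

Split each side of the box into $1+\lfloor L\ell/t\rfloor$ equal intervals. On this partition, $\phi_j''$ is within $t$ of a step function. Add to $V_i$ all functions obtained by substituting such step functions in the display. The remainder is at most $t\|y\|^2/2$ in absolute value, which again gives (6). ∎

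## C.4 Proof of the upper bound in Theorem 4

**Lemma 5** *Let $\nu$ be a finitely supported probability measure on the unit ball of $\mathbb R^d$, and let $\gamma\in(0,1)$. Some probability measure on $\mathcal O_d(\gamma^{-d/2})$ of its points integrates every concave $1$-Lipschitz function on the ball to within $\gamma$.*

**Proof** After subtracting constants, it suffices to treat the class $\mathcal U$ of Fact 3. This class is convex and contains $0$ and $1$. Take the $m=\lfloor|\nu|/2\rfloor$ lightest points, whose weights satisfy $w_l\le1/m$. The set

$$T=\big\{\big(w_l(u-u')(x_l)\big)_l:u,u'\in\mathcal U\big\}$$

is symmetric and convex. Let $K$ be its closed $\eta/\sqrt m$-neighborhood. By Fact 3, $K$ is covered by $\exp(\mathcal O_d(\eta^{-d/2}))$ balls of radius $3\eta/\sqrt m$. By Fact 4, the ball of radius $\sqrt m$ is covered by $\exp(\mathcal O_d(\eta^{-d/2}))$ translates of $3a\eta K^\circ$. Choose $\eta=\mathcal O_d(m^{-2/d})$ so that this number is at most $2^{m/10}$.

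One translate contains at least $2^{0.9m}$ vectors of $\{\pm1\}^m$. A Hamming ball of radius $m/4$ has at most $2^{0.82m}$ elements, so two of these vectors differ in more than $m/4$ places. Let $\sigma$ be half their difference, with the sign chosen so that at least $m/8$ entries equal $-1$. Then $\sigma\in3a\eta K^\circ$.

Multiplying $w_l$ by $1+\sigma_l$ deletes at least $m/8$ points. It changes the integral of every $u\in\mathcal U$, including the total mass, by at most $3a\eta$. Renormalizing adds at most $3a\eta$ more. Repeat until at most $M$ points remain, where $M$ exceeds a constant depending on $d$. The errors are dominated by a geometric series with sum $\mathcal O_d(M^{-2/d})$. ∎

Now take optimal $k$-means centers and put $\rho^2=\mathrm{OPT}_k$. Split each cluster into a ball of radius $\rho$ and dyadic rings. No point is farther than $\sqrt n\rho$ from its center, so there are $\mathcal O(k\log n)$ pieces. Their masses $p$ and outer radii $r$ satisfy $\sum pr^2\le5\,\mathrm{OPT}_k$. Apply Lemma 5 to each piece after rescaling.

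Consider a piece $\nu$ with center $b$, and a shifted cost $f$. Write $f$ as the difference of the concave functions $f-\|\cdot-b\|^2$ and $-\|\cdot-b\|^2$. By Lemma 2, their Lipschitz constants on the ball of radius $r$ about $b$ are at most $2\sqrt{f(b)}+4r$ and $2r$. Using (4), the error on the piece is at most

$$\gamma pr\big(2\sqrt{f(b)}+6r\big)\le\gamma p\big(f(b)+7r^2\big)\le\gamma\big(2\,\nu f+9pr^2\big).$$

The total error is at most $\gamma(2Pf+45\,\mathrm{OPT}_k)\le47\gamma Pf/\mu$. Take $\gamma=\mu\varepsilon/47$. ∎

# D LOWER BOUNDS

## D.1 Proof of Theorem 2

**Lemma 6** *Let $\mathcal C$ be a universal $(\varepsilon,k)$-coreset and let $|Q|=k$. Let $h$ be differentiable with $|d_h(p,q)|\le2\|p-q\|^2$ for all $p,q$. Suppose that $h=0$ on $\mathcal C\cup Q$ and $\nabla h=0$ on $Q$. Then $Ph\le\tau\operatorname{err}(Q)$. If $h$ is separable, it suffices that $\mathcal C$ be a coreset for $\Phi^{\rm sep}_\mu$.*

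**Proof** The generators $\phi_\pm=\frac{1+\mu}2\|\cdot\|^2\pm\frac{1-\mu}4h$ satisfy (1). Their hard costs at $Q$ are

$$f_\pm=\tfrac{1+\mu}2\operatorname{dist}^2(\cdot,Q)\pm\tfrac{1-\mu}4h.$$

Since $\mathcal Cf_+=\mathcal Cf_-$, we have $(1-\varepsilon)Pf_+\le(1+\varepsilon)Pf_-$. This rearranges to the claim. ∎

**Lemma 7** *For every finite nonempty $Z\subset\mathbb R^d$, there is a differentiable $h$ with $|d_h(p,q)|\le2\|p-q\|^2$ and*

$$\operatorname{dist}^2(x,Z)\le h(x)\le2\operatorname{dist}^2(x,Z).$$

**Proof** Define

$$h(x)=\sup_y\big[\operatorname{dist}^2(y,Z)-2\|x-y\|^2\big].$$

Taking $y=x$ gives the lower bound. The upper bound follows from $\operatorname{dist}^2(y,Z)\le2\operatorname{dist}^2(x,Z)+2\|x-y\|^2$.

The function $h+2\|\cdot\|^2$ is a supremum of affine functions and is therefore convex. Moreover,

$$h(x)-2\|x\|^2=\sup_y\Big[\min_{z\in Z}\big(\|z\|^2-2\langle y,z\rangle\big)-\|y-2x\|^2\Big].$$

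The bracket is jointly concave in $(x,y)$, so $h-2\|\cdot\|^2$ is concave. A function with both properties is differentiable, and the two tangent inequalities give the bound on $d_h$. ∎

The function $h$ of Lemma 7 attains its minimum $0$ on $Z$, so its gradient vanishes there. Lemma 6 with $Z=\mathcal C\cup Q$ gives the first claim of Theorem 2. An optimal $Q$ gives the second. ∎

Applying Lemma 7 in each coordinate and summing gives a separable $h$. Hence every coreset for $\Phi_\mu^{\rm sep}$ satisfies

$$\sum_jP\operatorname{dist}^2(x_j,Z_j)\le\tau\operatorname{err}(Q),\tag{7}$$

where $Z_j$ is the set of $j$-th coordinates of $\mathcal C\cup Q$.

## D.2 Proof of the lower bounds in Theorems 4 and 5

Let $q=\sqrt{(1-\mu)/(64\varepsilon)}\ge8$, so that $\tau<1/(16q^2)$. Let $J=\lfloor\frac14\log_2n\rfloor\ge\frac18\log_2n$.

**Theorem 4.** Let $Y$ be a maximal $1/q$-separated subset of the ball of radius $1/4$ about a unit vector. Comparing volumes gives $(q/4)^d\le|Y|\le q^d$.

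For $y\in Y$ and $1\le j\le J$, put $4^{J-j}$ points at the *site* $2^jy$. Take $k$ distant translates of this configuration, and let $Q$ consist of their origins. This uses at most $k|Y|4^J\le n$ points. Put the remaining points in $Q$. There are $S=kJ|Y|$ sites.

A site of level $j$ has distance at least $2^j/q$ from all other sites and from $Q$. So the open balls of radius $2^j/(2q)$ about the sites are disjoint and avoid $Q$. If $|\mathcal C|\le S/2$, at least half of these balls avoid $\mathcal C$ as well. Then

$$n\operatorname{err}(\mathcal C\cup Q)\ge\frac S2\cdot\frac{4^J}{4q^2},\qquad n\operatorname{err}(Q)\le2S\cdot4^J.$$

The ratio is at least $1/(16q^2)>\tau$, contradicting Theorem 2. Hence $|\mathcal C|>S/2$, which gives the stated bound.

**Theorem 5 ii).** Place the one-dimensional configuration on each of the $d$ coordinate axes. Take $k$ translates by distant multiples of $(1,\dots,1)$, and pad as before. There are $S=dkJ|Y|$ sites, with $q/4\le|Y|\le q$.

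Let $\mathcal C$ be a subset of the data. Suppose that it omits a site of level $j$ on axis $i$. The $i$-th coordinate of that site is then at distance at least $2^j/q$ from $Z_i$. If $|\mathcal C|\le S/2$, the computation above contradicts (7). ∎

Both bounds persist if only soft costs must be preserved. With uniform mixture weights, the two soft costs in Lemma 6 are $f_0\pm\frac{1-\mu}4h$, where $Pf_0\le\frac{1+\mu}2\operatorname{err}(Q)+\ln k$. Dilating the instance makes $\ln k$ negligible.

## D.3 The factor $1/\varepsilon$ in Theorem 3

Let $k=1$, $t\in(0,1)$ and $m\ge2$. Take orthonormal vectors $e_i,u_{ij}$ for $i\le m$ and $j\le q$, and let

$$\mathcal X=\{e_i+\sqrt{t/2}\,u_{ij}\}.$$

Then $\mathrm{OPT}_1\ge1/2$ and $\mathrm{OPT}_m\le t/2$, so $N(t)\le m$.

Suppose that a universal weighted subset omits $o_i$ points of group $i$, with $\sum_io_i\ge mq/2$. Let $v_i$ be the unit vector along the sum of the omitted $u_{ij}$, or $0$ if $o_i=0$. The quadratic form $h(x)=4\sum_i\langle x,e_i\rangle\langle x,v_i\rangle$ satisfies the hypotheses of Lemma 6 with $Q=\{0\}$. Therefore

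$$\sqrt{\frac{2t}q}\le\frac{4\sqrt{t/2}}{mq}\sum_i\sqrt{o_i}=Ph\le\frac32\tau\le\frac{6\varepsilon}{1-\mu}.$$

So whenever $q<t(1-\mu)^2/(18\varepsilon^2)$, every universal subset has more than $qN(t)/2$ points. For fixed $\mu$, small $\varepsilon$ and $t=c\mu\varepsilon$, we may take $q=\Omega(1/\varepsilon)$. ∎
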